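# A Short Proof of the Error Bound for Multi-Basis Exponential Decay Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Converting a Transformer into a Spiking Neural Network (SNN) requires neurons that approximate nonlinear functions. For their Multi-basis Exponential Decay (MBE) neuron, Wang et al. bound the error by the sum of an empirical, a parametric and a quantization gap. Their statement does not specify the training rule, and we show that it is false if the rule is arbitrary. We therefore fix an affine input normalization and a closed-form rule, and prove the inequality in three elementary steps. The proof covers every Lipschitz target, input distribution and latency, and uses no capacity estimate or concentration inequality. It removes the parametric gap and reduces the empirical gap to $O(1/M)$ for $M$ samples. A separate lower bound shows that the approximation error of the rule is optimal up to a logarithm when weights and intensity time constants are bounded.

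## 1 Introduction

SNNs compute with binary events, which makes them attractive for low-power inference. ANN-to-SNN conversion obtains them from pretrained artificial networks, and must replace each nonlinearity by a spiking approximation. The few-spikes (FS) neuron does this by learning a threshold, a reset and an intensity for each of $T$ timesteps (Stöckl and Maass 2021). The MBE neuron makes these three sequences geometric and combines $N$ such units linearly (Wang et al. 2025).

The main theoretical result of Wang et al., their Theorem 2, concerns an MBE neuron trained on $M$ samples of $f:[a,b]\to\mathbb R$. It asserts that the expected absolute error satisfies

$$
\varepsilon^*\le O\Bigg(\underbrace{\sqrt{\frac{N\log N\log M}{M}}}_{\text{empirical gap}}+\underbrace{\frac{\mathcal L_f|y|_{\max}}{NT}}_{\text{parametric gap}}+\underbrace{\frac{\|w\|_1\,\alpha\,\tau_{\max}}{T\Delta t}}_{\text{quantization gap }Q}\Bigg).\tag{$\star$}
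$$

The right side depends on the trained parameters, so the meaning of "trained" matters. Read as a claim about every training rule, or even every minimizer of the training error, $(\star)$ is false. We prove it for an explicit rule and also bound $Q$, so that the conclusion is not vacuous. Our contributions are:

- **A short proof.** With normalized input, a basis can be made to fire exactly once and so compute a step function. Rounding the sample to a staircase with equal steps then gives a stronger inequality than $(\star)$, with explicit constants (Theorem 2). Section 4.1 and Appendix B contain the whole argument.
- **The limits of the statement.** No rule that keeps its weights and time constants bounded can satisfy $(\star)$ for all $T$ (Theorem 1).
- **Other training rules.** For normalized uniform inputs and $3\le T\le N$, the inequality also holds for every minimizer of the training error in a suitable bounded class (Theorem 3).

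The main proof uses neither Theorem 1 nor Theorem 3.

## 2 Related Work

Earlier analyses either decompose the error of a fitted model or construct an approximant directly.

***Error decompositions.*** Wang et al. follow Jiang et al. (2024) in estimating sampling, parameterization and quantization errors separately. Their detailed proof is deferred to an appendix absent from the version available to us, so our comparison is with the scheme described in their main text. We know of no other proof of $(\star)$. Yuan et al. (2026) give additive error bounds for different spiking operators. Our argument needs no generalization bound for the neuron class, and for $T\ge3$ its spiking realization is exact.

***Constructive approximation.*** The closest construction is that of Nguyen et al. (2025), who approximate Lipschitz functions by step functions and realize these with leaky integrate-and-fire networks. Affine input encoders for SNNs appear in Neuman, Dold and Petersen (2025). We also use the classical Jordan decomposition and a leave-one-out permutation argument, as in Haussler, Littlestone and Warmuth (1994). What we add is an exact step under the MBE constraints, and a staircase whose rounding error is controlled by its own weights. The two supplementary theorems use the entropy method of Kolmogorov and Tikhomirov (1959) and standard bracketing (van der Vaart and Wellner 1996).

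## 3 Preliminary & Problem Analysis

### 3.1 Preliminary

Fix $\alpha,\Delta t>0$. Basis $n$ has three positive time constants, which we describe by the ratios

$$
p_n=e^{-\Delta t/\tau_{V_{th,n}}},\qquad q_n=e^{-\Delta t/\tau_{r_n}},\qquad \rho_n=e^{-\Delta t/\tau_{d_n}}.
$$

Its threshold, reset and intensity at time $t$ are $\alpha p_n^t$, $\alpha q_n^t$ and $\alpha\rho_n^t$. The dynamics and output are

$$
s_n[t]=\mathbf 1\{u_n[t]\ge\alpha p_n^t\},\qquad u_n[t+1]=u_n[t]-\alpha q_n^t s_n[t],
$$

$$
o_n=\sum_{t=0}^{T-1}\alpha\rho_n^t s_n[t],\qquad \hat f(x)=\sum_{n=1}^N w_no_n.
$$

All bases start from $u_n[0]=\alpha z(x)$, where $z$ is a fixed nonconstant affine map. The choice $z(x)=x/\alpha$ is the raw input $u_n[0]=x$ customary for FS neurons.

Let $\tau_{\max}$ be the largest of the $3N$ time constants, and write

$$
W=\alpha\|w\|_1,\qquad Q=\frac{W\tau_{\max}}{T\Delta t}.
$$

The target $f$ has Lipschitz constant $\mathcal L_f$, maximum absolute value $|y|_{\max}$, and total variation $V_f\le\mathcal L_f(b-a)$. The samples $X_1,\dots,X_M$ and the test point $X$ are independent with a common law $\mu$ on $[a,b]$. A training rule is a measurable map from the pairs $(X_i,f(X_i))$ to neuron parameters, and $\varepsilon^*=\mathbb E|f(X)-\hat f(X)|$.

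Since $Q$ depends on the sample, we read it in $(\star)$ as $\mathbb EQ$. Logarithms are natural, and we take $N,M\ge2$ so that the empirical gap is nonzero.

### 3.2 Problem Analysis

**Silent inputs.** All thresholds are positive, so a neuron with raw input never fires when $x\le0$. Take $f=\tanh$ with $\mu$ uniform on $[-1,0]$. Every neuron has error $\log\cosh1>0.4$, and every neuron minimizes the training error. This includes $w=0$, for which the right side of $(\star)$ tends to zero as $T,M\to\infty$. Approximation on a general interval therefore requires moving the input.

**Vacuous bounds.** For any $z$, a neuron with $W=1/T$ has $|\hat f|\le1$. It satisfies $(\star)$ once some time constant is large enough that $Q\ge|y|_{\max}+1$. An informative version of $(\star)$ must therefore also bound $Q$.

**Saturation in time.** Moving the input does not make $(\star)$ true for all rules. For $B\ge2$, let $\mathcal F_{N,B}$ consist of the neurons with $N$ bases, any number of timesteps, $W\le B$, and all $\tau_{d_n}\le B\Delta t$.

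**Theorem 1 (MBE Neuron Lower Bound).** *Let $\mu$ be uniform. For every $N\ge2$ there is a $1$-Lipschitz $f$ with $|f|\le b-a$ such that*

$$
\int|f-\hat f|\,d\mu\ge\frac{c}{N\log N}\qquad\text{for all }\hat f\in\mathcal F_{N,B},
$$

*where $c>0$ depends only on $B,a,b,z$. See Appendix A for the proof.*

Fix $N$ and this $f$, and let $T,M\to\infty$. If $W$ and $\tau_{\max}$ stay bounded, all three gaps vanish while the error does not. Thus $(\star)$ fails for every such rule, even if its constant may depend on $f$ and $N$. A rule with values in $\mathcal F_{N,B}$ can satisfy $(\star)$ only if $\mathbb E\tau_{\max}$ grows at least linearly in $T$.

## 4 Method

We first define the training rule and state its error bound, and then turn to other rules.

### 4.1 Single-Spike Staircase Neuron

**Interpolation.** Sort the sample as $x_1\le\dots\le x_M$ and put $y_i=f(x_i)$. With $(v)_\pm=\max(\pm v,0)$, define

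$$
g_\pm(x)=\sum_{i=2}^M(y_i-y_{i-1})_\pm\,\mathbf 1\{x\ge x_i\},\qquad g=y_1+g_+-g_-.
$$

Thus $g(x)$ is the value of $f$ at the last sample not exceeding $x$, or $y_1$ if there is none.

**Rounding.** Let $h=(g_+(b)+g_-(b))/N$, so that $h\le V_f/N$. Put

$$
k_+=\min\{\lfloor g_+(b)/h\rfloor,\,N-1\},\qquad k_-=N-1-k_+,
$$

with $k_+=0$ if $h=0$. Since $g_\pm$ are nondecreasing and right-continuous, we can write

$$
S(x):=y_1+h\sum_{j=1}^{k_+}\mathbf 1\{g_+(x)\ge jh\}-h\sum_{j=1}^{k_-}\mathbf 1\{g_-(x)\ge jh\}=\sum_{n=1}^Nc_n\mathbf 1\{x\ge\theta_n\},\tag{1}
$$

where $c_1=y_1$ and $\theta_1=a$, while $|c_n|=h$ and $\theta_n\in[a,b]$ for $n\ge2$.

**Parameters.** Normalize the input by

$$
z(x)=\frac14+\frac{x-a}{4(b-a)}\in\Big[\frac14,\frac12\Big],\tag{2}
$$

and choose

$$
p_n=z(\theta_n),\qquad \rho_n=\frac12,\qquad \tau_{r_n}=3\Delta t\max\{1,T/N\},\tag{3}
$$

$$
w_1=\frac2\alpha\Big(c_1-\sum_{n\ge2}c_n\Big),\qquad w_n=\frac{4c_n}{\alpha}\quad(n\ge2).\tag{4}
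$$

### 4.2 Approximation Error Analysis

**Theorem 2 (MBE Neuron Error Bound).** *For every Lipschitz $f$, every law $\mu$, all $\alpha,\Delta t>0$, all $N,M\ge2$ and all $T\ge1$, the neuron (2)–(4) satisfies*

$$
\varepsilon^*\le\frac{2V_f}{M+1}+\frac12\,\mathbb EQ,\qquad\qquad Q\le\frac{6|y|_{\max}+18V_f}{\min\{N,T\}}.
$$

*For $T\ge3$ it also satisfies $\varepsilon^*\le 2V_f/(M+1)+V_f/N$. See Appendix B for the proof.*

Since $2/(M+1)\le\sqrt{N\log N\log M/M}$ for $N,M\ge2$, this gives $(\star)$ with coefficients $V_f$, $0$ and $1/2$ on the three gaps. The factor $V_f$ supplies the scale of $f$, which the first term of $(\star)$ leaves implicit. Three points follow.

**Number of bases:** The neuron lies in $\mathcal F_{N,B}$ whenever $B\ge\max\{2,\,2|y|_{\max}+6V_f\}$. By Theorem 1, its worst-case rate $1/N$ is optimal in that class up to a factor $\log N$. In particular, $(\star)$ does not give an approximation rate of $1/(NT)$ there.

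**Reset time constant:** For $T\le N$, all time constants are at most $3\Delta t$. For $T>N$, the factor $T/N$ in (3) leaves the output unchanged and serves only to keep $Q$ above the rounding error. Theorem 1 shows that such linear growth in $T$ is unavoidable within $\mathcal F_{N,B}$.

**FS neurons:** The same argument gives the FS bound of Wang et al., their Theorem 1, for a closed-form rule. Build (1) with $T\ge2$ in place of $N$. An FS neuron with raw input, zero resets, thresholds $\theta_{t+1}$ and intensities $d[t]=c_{t+1}$ outputs $S$. As $\|d\|_1\ge(T-1)h$, Steps 1 and 2 of Appendix B bound its error by $2V_f/(M+1)+2\mathbb E\|d\|_1/T$.

### 4.3 Other Training Rules

**Theorem 3 (Error Bound for Fitted Neurons).** *Let $\mu$ be uniform, let $z$ be given by (2), and let $T\ge3$ and $B\ge\max\{2,\,2|y|_{\max}+6V_f\}$. Suppose a rule returns a $T$-step neuron in $\mathcal F_{N,B}$ with mean absolute training error at most $V_f/N$. Then*

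$$
\varepsilon^*\le C\sqrt{\frac{N\log(NM)}{M}}+\frac{V_f}{N},
$$

*where $C$ depends only on $B,a,b$. If $T\le N$, then $(\star)$ holds with a constant depending only on $f$ and $B$. See Appendix C for the proof.*

The staircase neuron has error at most $V_f/N$ at every sample. Hence the hypothesis covers every minimizer of the mean absolute training error in this class. By Cauchy–Schwarz, it also covers every minimizer of the mean squared training error.

## 5 Conclusion

For normalized inputs and an explicit training rule, the MBE error inequality follows from a permutation argument, a rounding step and a check of three timesteps. The inequality cannot hold for arbitrary rules, because with bounded parameters additional timesteps do not drive the worst-case error to zero. We make no claim about the convergence of gradient training, and the worst-case lower bound does not conflict with the accuracy reported for particular activations.

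## Appendix A: Proof of Theorem 1

Here $\mu$ is uniform, and $C$ denotes constants depending only on $B,a,b,z$.

**Lemma.** *For $0<\eta\le1/2$ there is a list of at most $(N/\eta)^{CN}$ pairs of functions $(G,\beta)$ with $|G|\le C$, $0\le\beta\le C$ and $\int\beta\,d\mu\le\eta$, such that each $\hat f\in\mathcal F_{N,B}$ satisfies $|\hat f-G|\le\beta$ on $[a,b]$ for some pair.*

*Proof.* It suffices to obtain $\int\beta\,d\mu\le C\eta$ and then rescale $\eta$. Put $k=\lceil B\log(1/\eta)\rceil$ and $\delta=\eta/(Nk^22^k)$. Since $\rho_n\le e^{-1/B}$, we have $|\hat f|\le B(B+1)$, and the times $t\ge k$ contribute at most $B(B+1)\eta$.

Round each of $p_n,q_n,\rho_n,\alpha w_n$ toward zero to a multiple of $\delta$. Let $G$ be the output of the rounded neuron after $\min\{k,T\}$ steps, with $0^0=1$. Then $|G|\le B(B+1)$. The rounded parameters and the number of steps admit at most $k(1+2B/\delta)^{4N}\le(N/\eta)^{CN}$ choices.

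Basis $n$ fires at time $t$ exactly when

$$
z(x)\ge p_n^t+\sum_{j<t}s_n[j]\,q_n^j.
$$

Over all $n$, all $t<k$ and all binary histories, there are fewer than $N2^k$ such levels. Rounding moves each by at most $k^2\delta$. Let $A$ be the set of $x$ for which $z(x)$ is within $k^2\delta$ of a rounded level. It depends only on the rounded parameters, and $\mu(A)\le C\eta$.

Outside $A$, induction on $t$ shows that the two neurons emit the same spikes during the first $\min\{k,T\}$ steps. There,

$$
|\hat f-G|\le Nk\delta+Bk^2\delta+B(B+1)\eta\le C\eta.
$$

Take $\beta=C(\eta+\mathbf 1_A)$. ∎

To prove the theorem, split $[a,b]$ into $K$ equal intervals $I_i$. Let $\phi_i$ be the tent with slopes $\pm1$ supported on $I_i$, so that $\gamma:=\int\phi_i\,d\mu=(b-a)/(4K^2)$. Choose independent uniform signs $\xi_i$ and put $f=\sum_i\xi_i\phi_i$. This function is $1$-Lipschitz and bounded by $b-a$. Set $\eta=K\gamma/8$.

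Fix $G$ from the lemma. Since $|\phi_i-G|+|-\phi_i-G|\ge2\phi_i$, for each $i$ we can designate one value of $\xi_i$ that forces $\int_{I_i}|f-G|\,d\mu\ge\gamma$. If $\int|f-G|\,d\mu<2\eta$, fewer than $K/4$ signs take their designated value. Hoeffding's (1963) inequality,

$$
\Pr\{\mathrm{Bin}(K,\tfrac12)\le K/2-s\}\le e^{-2s^2/K}\qquad(s\ge0),
$$

bounds the probability of this by $e^{-K/8}$.

Take $K=\lceil C'N\log N\rceil$ with $C'$ large enough that $\eta\le1/2$ and $(N/\eta)^{CN}e^{-K/8}<1$ for all $N\ge2$. By the union bound, some $f$ is at $L^1(\mu)$ distance at least $2\eta$ from every $G$. It is therefore at distance at least $\eta=(b-a)/(32K)$ from every member of $\mathcal F_{N,B}$. ∎

## Appendix B: Proof of Theorem 2

**Step 1: $\mathbb E|f(X)-g(X)|\le2V_f/(M+1)$.** Sort the samples and the test point together as $Z_0\le\dots\le Z_M$, breaking ties at random. Given this list, the position $i$ of the test point is uniform on $\{0,\dots,M\}$. Its error is at most $|f(Z_i)-f(Z_{i-1})|$ if $i\ge1$, and is $|f(Z_0)-f(Z_1)|$ if $i=0$. These $M+1$ numbers sum to at most $2V_f$.

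**Step 2: $|g-S|\le h$.** We have $k_+h\le g_+(b)\le(k_++1)h$, and hence $g_-(b)=Nh-g_+(b)\le(k_-+1)h$. So both remainders

$$
g_\pm-h\sum_{j=1}^{k_\pm}\mathbf 1\{g_\pm\ge jh\}
$$

lie in $[0,h]$. Their difference is $g-S$.

**Step 3: $\hat f=S$ for $T\ge3$.** Basis $n$ is silent at $t=0$ because $z(x)<1$. It fires at $t=1$ exactly when $z(x)\ge p_n$, that is, when $x\ge\theta_n$. Otherwise it fires at $t=2$, because $p_n^2\le1/4\le z(x)$. Either spike makes the potential negative, since $q_n\ge q_n^2\ge e^{-2/3}>1/2$, so there is no second spike. Consequently

$$
o_n=\frac\alpha4\big(1+\mathbf 1\{x\ge\theta_n\}\big).
$$

In particular $o_1=\alpha/2$, and (4) gives $\sum_nw_no_n=S$.

**Combining the steps.** The threshold and intensity time constants are at most $\Delta t/\log2<3\Delta t$. Hence (3) and (4) give

$$
Q=\frac{3W}{\min\{N,T\}},\qquad 2Nh\le4(N-1)h\le W\le2|y|_{\max}+6V_f.
$$

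This proves the upper bound on $Q$ and shows that $h\le Q/6$.

For $T\ge3$, Steps 2 and 3 give $|g-\hat f|\le h\le\min\{Q/6,\,V_f/N\}$. For $T\le2$, each basis loses at most its one spike, of intensity at most $\alpha/2$. Then $|S-\hat f|\le W/2\le Q/3$, and so $|g-\hat f|\le Q/2$. Taking expectations and adding Step 1 proves both error bounds. ∎

## Appendix C: Proof of Theorem 3

Apply the lemma of Appendix A with $\eta=1/M$, and put $\psi=|f-G|-\beta$ for each pair. These functions are bounded by a constant $C$, because $|f|\le B$. The pair associated with $\hat f$ satisfies

$$
\psi\le|f-\hat f|\le\psi+2\beta.
$$

We use the standard maximal form of Hoeffding's inequality: for $J$ fixed functions with $|\psi|\le C$,

$$
\mathbb E\max_\psi\Big(\int\psi\,d\mu-\frac1M\sum_{i=1}^M\psi(X_i)\Big)\le C\sqrt{\frac{2\log J}{M}}.
$$

Here $J\le(NM)^{CN}$. The training error is at most $V_f/N$ and $2\int\beta\,d\mu\le2/M$. After enlarging $C$, we obtain

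$$
\varepsilon^*\le R+\frac{V_f}{N},\qquad R=C\sqrt{\frac{N\log(NM)}{M}}.\tag{5}
$$

For $N,M\ge2$, the term $R$ is at most a constant times the empirical gap.

Now let $T\le N$. If $f\equiv0$, then (5) already gives $(\star)$. Otherwise $m:=\int|f|\,d\mu>0$. No basis fires at time $0$, so

$$
|\hat f|\le W\sum_{t\ge1}e^{-t\Delta t/\tau_{\max}}\le \frac{W\tau_{\max}}{\Delta t}=TQ.
$$

Therefore $m\le\varepsilon^*+T\,\mathbb EQ\le R+V_f/N+T\,\mathbb EQ$. Multiplying by $V_f/(mN)$ and using $T\le N$ gives

$$
\frac{V_f}{N}\le\frac{V_f}{m}\Big(R+\frac{V_f}{NT}+\mathbb EQ\Big).
$$

Substitute this into (5). Since $V_f\le\mathcal L_f(b-a)$ and $|y|_{\max}>0$, the result is $(\star)$ with a constant depending only on $f$ and $B$. ∎
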